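\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\ota}{\mathtt{OTA}}

\begin{document}

\title{Online Search with Predictions: A Short Proof of the Pareto-optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online $k$-search, a trader must sell (or buy) $k$ items at prices that are revealed one at a time. Lee, Sun, Hajiesmaili and Lui determined how much an untrusted prediction of the best price can help. For each worst-case guarantee (robustness), they found the best guarantee that a deterministic algorithm can offer when the prediction is correct (consistency). Their proof distinguishes three ranges of the prediction for selling and three more for buying. This paper proves the same trade-off, for all $k$ and along the whole Pareto boundary, from one threshold rule and one inequality. The only estimate of a geometric sum that is needed bounds each term by the largest one. The proof for buying is the proof for selling with the order of prices reversed. The same inequality also establishes the guarantees of the original thresholds.
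\end{abstract}

\section{Introduction}

A trader in a volatile market must repeatedly choose between the current price and the hope of a better one. Online $k$-search is a basic model of this choice. In $k$-max search the trader sells $k$ identical items, and in $k$-min search she buys them. El-Yaniv et al.~\cite{elyaniv} found the optimal competitive ratios for selling a single item and for selling a divisible asset (one-way trading). They introduced the threat-based principle: trade just enough to be safe if the price moves to its worst value and stays there. Lorenz et al.~\cite{lorenz} gave optimal threshold algorithms for every $k$, and Zhang et al.~\cite{zhang} allowed several items to be traded in one step.

Learning-augmented algorithms~\cite{lykouris,purohit} also receive a prediction, which may be wrong. Sun et al.~\cite{sun} obtained the optimal trade-off between consistency and robustness for $1$-max search and one-way trading with a predicted highest price. Lee et al.~\cite{lee} extended it to $k$-max and $k$-min search, and theirs is the theorem that we reprove. Later work has refined the two extreme cases. For $k=1$, Benomar et al.~\cite{benomar} described all Pareto-optimal thresholds, and Li et al.~\cite{li} optimized the guarantees for each prediction separately. For one-way trading, Angelopoulos et al.~\cite{brittle} gave a greedy procedure that tests whether a prescribed profile of ratios is achievable. For general $k$, we know of no proof other than the one in~\cite{lee}.

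That proof builds thresholds from up to three geometric pieces and a flat piece, with different formulas in each of six cases. It checks the ratio on each piece, using two auxiliary propositions for each version of the problem. We show that the case analysis can be avoided.

\subsection{Contributions}

\paragraph{A short proof of the Pareto-optimal trade-off.}
We use one rule for all predictions. Follow the threat-based thresholds, but cap them at the prediction until the consistency target is secured. Consistency is then immediate. Robustness reduces to showing that the cap does not use up too many items, which is Proposition~\ref{pro:key}. Together with a short adversary argument, this gives the trade-offs in Theorems 3.1, 3.3, 3.6 and 3.7 of~\cite{lee}. No earlier result is used without proof.

The ingredients of the rule are known. The geometric thresholds come from~\cite{lorenz}. The flat piece and the rising instances in the lower bound come from~\cite{sun,lee}. Selling only what the required ratio demands is the principle of~\cite{elyaniv}, applied to predictions in~\cite{brittle}, and our rule can be viewed as an integral version of the latter procedure for a two-valued profile. What we add is Proposition~\ref{pro:key} and its proof, which show that the rule succeeds for every prediction.

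\paragraph{The original thresholds.}
Our thresholds differ from those of~\cite{lee}, so Appendix~\ref{app:original} derives the guarantees for the original ones as well. The analysis of Cases II and III in~\cite{lee} needs the last geometric piece to start only after the flat piece is complete ($i^*\ge m^*$ in their notation). We did not find this verified there, and Proposition~\ref{pro:key} supplies it. We do not revisit the inventory extension or the experiments of~\cite{lee}.

\section{Problem Statement}

\subsection{Online $k$-search}
An instance is a sequence of prices $p_1,\dots,p_T$ in a known range $[p_{\min},p_{\max}]$, where $p_{\min}>0$ and $\theta=p_{\max}/p_{\min}>1$. After seeing $p_t$, the algorithm trades any integer number of its remaining items at that price. Whatever remains at step $T$ is traded at $p_T$. Our results hold whether or not $T$ is announced in advance.

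Let $V$ be the highest price of the instance in $k$-max search, and the lowest in $k$-min search. The offline optimum is $\opt=kV$. If $\alg$ is the revenue (cost) of the algorithm, its ratio on the instance is $\opt/\alg$ (respectively $\alg/\opt$).

Until Section~\ref{sec:min} we consider $k$-max search, with prices scaled to lie in $[1,\theta]$.

\subsection{Threshold-based algorithms}
\label{sec:ota}
Given thresholds $\phi_1,\dots,\phi_k\ge1$, the algorithm $\ota_\phi$ sells the items in order. In each step it keeps selling as long as the price is at least the threshold of the next item. In the last step it does the same and then sells the rest. Thresholds above $\theta$ are allowed and are never met. Define
\[
w_i(\phi)=\frac{\phi_1+\dots+\phi_i+(k-i)}{k},\qquad i=0,\dots,k.
\]
This is the revenue per item that is secured once $i$ thresholds have been met. It is non-decreasing in $i$. We write $w_i$ when the thresholds are clear. The following observation is standard~\cite{lorenz,lee}.

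\begin{lem}
\label{lem:ota}
For every instance there is an $\ell\in\{0,\dots,k\}$ such that $\ota_\phi$ earns at least $kw_\ell$, and either $\ell=k$ or $V<\phi_{\ell+1}$. In particular, its ratio is always at most $\gamma$ if
\begin{equation}
\label{eq:robust}
\phi_i\le\gamma w_{i-1}\ \text{ for all } i\in[k],\qquad\text{and}\qquad\theta\le\gamma w_k.
\end{equation}
\end{lem}

\begin{proof}
Let $\ell$ be the number of thresholds met by the end of the first step with price $V$. If $\ell<k$, then $V$ did not meet the next one. The first $\ell$ items earn at least their thresholds, and the others earn at least $1$ each. Under~\eqref{eq:robust}, both alternatives give $V\le\gamma w_\ell$.
\end{proof}

Fix $\gamma>1$ and put $q=1+\gamma/k$. Since $\gamma w_i=\gamma w_{i-1}+(q-1)(\phi_i-1)$, we have
\begin{equation}
\label{eq:growth}
\phi_i=\gamma w_{i-1}\quad\Longrightarrow\quad\gamma w_i-1=q\,(\gamma w_{i-1}-1).
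\end{equation}
The \emph{threat-based thresholds} make this choice at every index:
\begin{equation}
\label{eq:z}
z_i=\gamma w_{i-1}(z)=1+(\gamma-1)q^{i-1},\qquad i\in[k+1].
\end{equation}
Let $\alpha_*>1$ solve $(\alpha-1)(1+\alpha/k)^k=\theta-1$. This is the optimal ratio without predictions~\cite{lorenz,zhang}. By~\eqref{eq:z}, $z_{k+1}\ge\theta$ whenever $\gamma\ge\alpha_*$.

\subsection{Learning-augmented algorithms}
Before the first step, the algorithm receives a prediction $P$ of $V$, which lies in the price range. The algorithm is \emph{$\eta$-consistent} if its ratio is at most $\eta$ whenever $P=V$. It is \emph{$\gamma$-robust} if its ratio is at most $\gamma$ for all instances and predictions. As in~\cite{lee}, it is \emph{Pareto-optimal} at robustness $\gamma$ if no deterministic $\gamma$-robust algorithm has a smaller consistency.

\section{Pareto-optimal Algorithms for $k$-search with Predictions}

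\subsection{Algorithms for $k$-max}

\subsubsection{Lower bound}
For $\gamma\in[\alpha_*,\theta]$, define
\begin{equation}
\label{eq:Gamma}
\Gamma(\gamma)=\frac{k\theta}{\sum_{i\in[k]}\min\{z_i,\theta\}}.
\end{equation}
This is the curve of~\cite{lee}. Indeed, exactly $\xi=\lceil\ln\frac{\theta-1}{\gamma-1}/\ln q\rceil\le k$ of the $z_i$ are below $\theta$. The sum is therefore $kw_\xi(z)+(k-\xi)(\theta-1)$, and~\eqref{eq:z} gives
\begin{equation}
\label{eq:closed}
\Gamma(\gamma)=\frac{\theta}{[1+(\gamma-1)(1+\gamma/k)^{\xi}]/\gamma+(\theta-1)(1-\xi/k)}.
\end{equation}
We work with~\eqref{eq:Gamma}, which involves no rounding.

\begin{thm}
\label{thm:lb-max}
Let $\gamma\in[\alpha_*,\theta]$. No deterministic $\gamma$-robust algorithm for $k$-max search has consistency below $\Gamma(\gamma)$.
\end{thm}

\begin{proof}
Take $\gamma'>\gamma$, let $z'$ be its threat-based thresholds, and put $u_i=\min\{z_i',\theta\}$. Run the algorithm on $(u_1,\dots,u_k,\theta)$ with the correct prediction $P=\theta$. We claim that the $i$-th item sold earns at most $u_i$, for every $i$.

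Otherwise, consider the first $i$ for which this fails. Then $u_i=z_i'<\theta$, and item $i$ is still unsold after step $i$. Replace all prices after step $i$ by $1$, and keep the prediction. The first $i$ decisions do not change, so the revenue is at most $kw_{i-1}(z')=kz_i'/\gamma'=\opt/\gamma'$. This contradicts $\gamma$-robustness.

Hence the consistency is at least $k\theta/\sum_iu_i$. Let $\gamma'$ decrease to $\gamma$.
\end{proof}

\subsubsection{Pareto-optimal algorithm}
Fix $\gamma\in[\alpha_*,\theta]$ and $\eta=\Gamma(\gamma)$. These are exactly the targets of~\cite{lee}, where $\gamma$ is written as $\alpha_*+(1-\lambda)(\theta-\alpha_*)$ with $\lambda\in[0,1]$.

\paragraph{Threshold design.}
Given $P\in[1,\theta]$, cap the threat-based thresholds by setting $y_i=\min\{z_i,P\}$. Then
\begin{equation}
\label{eq:y}
y_i\le\gamma w_{i-1}(y)\ \text{ for all } i\in[k],\qquad\text{and}\qquad\eta w_k(y)\ge P.
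\end{equation}
For the first inequality, $\gamma w_{i-1}(y)$ equals $z_i$ up to and including the first index with $z_i>P$, and it stays above $P$ afterwards. The second follows from~\eqref{eq:Gamma} by summing $\min\{z_i,P\}\ge(P/\theta)\min\{z_i,\theta\}$.

So there is a least $m\in\{0,\dots,k\}$ with $\eta w_m(y)\ge P$. Our thresholds are
\begin{equation}
\label{eq:rule}
\phi_i=
\begin{cases}
y_i, & i\le m,\\
\gamma w_{i-1}(\phi), & i>m.
\end{cases}
\end{equation}

\begin{thm}
\label{thm:max}
For every $k\ge1$ and $\gamma\in[\alpha_*,\theta]$, $\ota_\phi$ with the thresholds~\eqref{eq:rule} is $\Gamma(\gamma)$-consistent and $\gamma$-robust for $k$-max search. It is therefore Pareto-optimal.
\end{thm}

The one point that needs an argument is that the $k-m$ remaining items are enough to cover prices up to $\theta$. The following proposition shows this.

\begin{pro}
\label{pro:key}
Let $P\in[1,\theta]$ and $m\in\{0,\dots,k\}$. If $m=0$ or $\eta w_{m-1}(y)\le P$, then
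\[
\theta-1\le q^{k-m}\bigl(\gamma w_m(y)-1\bigr).
\]
\end{pro}

\begin{proof}
Write $w_i=w_i(y)$. If $y_i=z_i$ for all $i\le m$, the right side is $z_{k+1}-1\ge\theta-1$. Otherwise $(y_1,\dots,y_m)=(z_1,\dots,z_j,P,\dots,P)$ for some $j<m$. Before item $m$ there are $n=m-1-j$ thresholds in the flat piece, and from item $m$ on there are $s=k-m+1$ items. Thus $k=j+n+s$. Put
\[
E=z_1+\dots+z_j+s,\qquad F=z_1+\dots+z_{j+s},
\]
so that $kw_j=E+n$ and $kw_{m-1}=E+nP$. The hypothesis and~\eqref{eq:Gamma} give
\begin{equation}
\label{eq:compare}
\frac EP+n=\frac{kw_{m-1}}{P}\le\frac k\eta=\sum_{i\in[k]}\min\Bigl\{\frac{z_i}{\theta},1\Bigr\}\le\frac F\theta+n .
\end{equation}
The term $n$ cancels, leaving $\theta\le PF/E$.

To evaluate this bound, let $G=1+q+\dots+q^{s-1}$, and let $\Delta=\gamma w_{m-1}-P$, which is non-negative by~\eqref{eq:y}. We have
\begin{equation}
\label{eq:identities}
F-E=G\,(z_{j+1}-1),\qquad P(z_{j+1}-1)=(q-1)E(P-1)+\Delta .
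\end{equation}
The first identity follows from~\eqref{eq:z}. For the second, substitute $z_{j+1}=(q-1)(E+n)$ and $\Delta=(q-1)(E+nP)-P$. Since $(q-1)G=q^s-1$ and $G\le sq^{s-1}\le Eq^{s-1}$, we obtain
\[
\theta-1\le\frac{PF}{E}-1=q^s(P-1)+\frac GE\,\Delta\le q^{s-1}\bigl(q(P-1)+\Delta\bigr).
\]
Finally, $s-1=k-m$, and $y_m=P$ gives $\gamma w_m-1=q(P-1)+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Suppose that $V=P$. The first $m$ thresholds are at most $P$, so $\ell\ge m$ in Lemma~\ref{lem:ota}. Hence $\alg\ge kw_m\ge kP/\eta$, which is consistency.

For robustness, \eqref{eq:y} and~\eqref{eq:rule} give $\phi_i\le\gamma w_{i-1}(\phi)$ for all $i$. Proposition~\ref{pro:key} applies because $m$ is least. Together with~\eqref{eq:growth}, it gives
\[
\gamma w_k(\phi)-1=q^{k-m}(\gamma w_m(y)-1)\ge\theta-1 .
\]
Thus~\eqref{eq:robust} holds. Pareto-optimality follows from Theorem~\ref{thm:lb-max}.
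\end{proof}

\subsection{Algorithms for $k$-min}
\label{sec:min}
We again scale the worst price to $1$. Write $\bar x=1/x$, so that prices lie in $[\bar\theta,1]$. Given thresholds $\psi_i\le1$, $\ota_\psi$ keeps buying as long as the price is at most the next threshold. With the same definition, $w_i(\psi)$ is now non-increasing in $i$. The choice of $\ell$ in Lemma~\ref{lem:ota} gives $\alg\le kw_\ell$, with $\ell=k$ or $V>\psi_{\ell+1}$. Hence $\ota_\psi$ is $\gamma$-robust if
\begin{equation}
\label{eq:robust-min}
\psi_i\ge\bar\gamma w_{i-1}\ \text{ for all } i\in[k],\qquad\text{and}\qquad\bar\theta\ge\bar\gamma w_k.
\end{equation}

Equations~\eqref{eq:growth}, \eqref{eq:z} and~\eqref{eq:identities} are algebraic, so they remain true with $\bar\gamma$ in place of $\gamma$. Accordingly, in this subsection,
\[
q=1+\bar\gamma/k,\qquad z_i=\bar\gamma w_{i-1}(z)=1-(1-\bar\gamma)q^{i-1}.
\]
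The $z_i$ decrease with $i$. By induction on the recursion, each is positive and is a decreasing function of $\gamma$. Let $\varphi_*>1$ be the value of $\gamma$ for which $z_{k+1}=\bar\theta$, which is the optimal ratio without predictions~\cite{lorenz}. For $\gamma\in[\varphi_*,\theta]$ we then have $z_{k+1}\le\bar\theta$, and we define
\begin{equation}
\label{eq:Lambda}
\Lambda(\gamma)=\frac{\sum_{i\in[k]}\max\{z_i,\bar\theta\}}{k\bar\theta}
=\theta\gamma-\theta(\gamma-1)q^{\zeta}-(\theta-1)\Bigl(1-\frac\zeta k\Bigr).
\end{equation}
Here $\zeta=\lceil\ln\frac{\theta-1}{\theta-\theta/\gamma}/\ln q\rceil\le k$ counts the $z_i$ above $\bar\theta$, so that the sum equals $k\gamma z_{\zeta+1}-(k-\zeta)(1-\bar\theta)$. The last expression in~\eqref{eq:Lambda} is the curve of~\cite{lee}.

\begin{thm}
\label{thm:lb-min}
Let $\gamma\in[\varphi_*,\theta]$. No deterministic $\gamma$-robust algorithm for $k$-min search has consistency below $\Lambda(\gamma)$.
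\end{thm}

\begin{proof}
Take $\gamma'>\gamma$ with thresholds $z'$, and put $u_i=\max\{z_i',\bar\theta\}$. Run the algorithm on $(u_1,\dots,u_k,\bar\theta)$ with $P=\bar\theta$. Suppose that item $i$ is the first to cost less than $u_i$. Then $u_i=z_i'$, and this item is bought after step $i$. Replacing all prices after step $i$ by $1$ forces a cost of at least $kw_{i-1}(z')=\gamma'kz_i'=\gamma'\opt$, a contradiction. So the consistency is at least $\sum_iu_i/(k\bar\theta)$. Let $\gamma'$ decrease to $\gamma$.
\end{proof}

\paragraph{Threshold design.}
Let $\eta=\Lambda(\gamma)$, and set $y_i=\max\{z_i,P\}$ for $P\in[\bar\theta,1]$. Then $y_i\ge\bar\gamma w_{i-1}(y)$, because the right side equals $z_i$ up to and including the first index with $z_i<P$, and it stays below $P$ afterwards. Summing $y_i\le(P/\bar\theta)\max\{z_i,\bar\theta\}$ gives $\bar\eta w_k(y)\le P$. Let $m\ge0$ be least with $\bar\eta w_m(y)\le P$, and set
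\begin{equation}
\label{eq:rule-min}
\psi_i=
\begin{cases}
y_i, & i\le m,\\
\bar\gamma w_{i-1}(\psi), & i>m.
\end{cases}
\end{equation}

\begin{thm}
\label{thm:min}
For every $k\ge1$ and $\gamma\in[\varphi_*,\theta]$, $\ota_\psi$ with the thresholds~\eqref{eq:rule-min} is $\Lambda(\gamma)$-consistent and $\gamma$-robust for $k$-min search. It is therefore Pareto-optimal.
\end{thm}

\begin{proof}
If $V=P$, then $\ell\ge m$, so $\alg\le kw_m\le\eta kP$. By~\eqref{eq:robust-min} and~\eqref{eq:growth}, robustness follows from the mirror image of Proposition~\ref{pro:key}:
\begin{equation}
\label{eq:key-min}
m=0\ \text{ or }\ \bar\eta w_{m-1}(y)\ge P\quad\Longrightarrow\quad\bar\theta-1\ge q^{k-m}\bigl(\bar\gamma w_m(y)-1\bigr).
\end{equation}
If $y_i=z_i$ for all $i\le m$, the conclusion is $z_{k+1}\le\bar\theta$. Otherwise define $j,n,s,E,F,G$ as before, and let $\Delta=\bar\gamma w_{m-1}-P\le0$. In place of~\eqref{eq:compare} we have
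\[
\frac EP+n=\frac{kw_{m-1}}{P}\ge k\eta=\sum_{i\in[k]}\max\Bigl\{\frac{z_i}{\bar\theta},1\Bigr\}\ge\frac F{\bar\theta}+n .
\]
We still have $G\le sq^{s-1}\le Eq^{s-1}$, since $q>1$ and the $z_i$ are positive. Hence~\eqref{eq:identities} gives
\[
\bar\theta-1\ge\frac{PF}{E}-1=q^s(P-1)+\frac GE\,\Delta\ge q^{s-1}\bigl(q(P-1)+\Delta\bigr)=q^{k-m}(\bar\gamma w_m-1).
\]
Pareto-optimality follows from Theorem~\ref{thm:lb-min}.
\end{proof}

\section{Conclusion}
The optimal trade-off for $k$-search is attained by capping the threat-based thresholds at the prediction for as long as consistency requires. The analysis is short because the optimal consistency is kept in the form of a sum. In that form, the items traded at the prediction cancel against the items that the lower bound trades at the extreme price. What remains is one geometric sum, which is handled in the same way for selling and for buying.

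\begin{thebibliography}{99}

\bibitem{brittle}
S.~Angelopoulos, C.~D\"urr, A.~Elenter, and Y.~Lefki.
Overcoming brittleness in Pareto-optimal learning-augmented algorithms.
In \emph{NeurIPS}, 2024. arXiv:2408.04122.

\bibitem{benomar}
Z.~Benomar, L.~Croissant, V.~Perchet, and S.~Angelopoulos.
Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search.
In \emph{ICML}, 2025. arXiv:2502.05720.

\bibitem{elyaniv}
R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin.
Optimal search and one-way trading online algorithms.
\emph{Algorithmica}, 30(1):101--139, 2001.

\bibitem{lee}
R.~Lee, B.~Sun, M.~Hajiesmaili, and J.~C.~S. Lui.
Online search with predictions: Pareto-optimal algorithm and its applications in energy markets.
In \emph{ACM e-Energy}, 2024. arXiv:2211.06567.

\bibitem{li}
S.~Li, N.~Christianson, and T.~Li.
Prediction-specific design of learning-augmented algorithms.
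arXiv:2510.14887, 2025.

\bibitem{lorenz}
J.~Lorenz, K.~Panagiotou, and A.~Steger.
Optimal algorithms for $k$-search with application in option pricing.
\emph{Algorithmica}, 55(2):311--328, 2009.

\bibitem{lykouris}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
In \emph{ICML}, 2018.

\bibitem{purohit}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In \emph{NeurIPS}, 2018.

\bibitem{sun}
B.~Sun, R.~Lee, M.~Hajiesmaili, A.~Wierman, and D.~H.~K. Tsang.
Pareto-optimal learning-augmented algorithms for online conversion problems.
In \emph{NeurIPS}, 2021. arXiv:2109.01556.

\bibitem{zhang}
W.~Zhang, Y.~Xu, F.~Zheng, and M.~Liu.
Online algorithms for the general $k$-search problem.
\emph{Information Processing Letters}, 111(14):678--682, 2011.

\end{thebibliography}

\appendix
\section{Proof for the original thresholds}
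\label{app:original}

This appendix is not needed for the theorems above. It shows that Proposition~\ref{pro:key} also covers the particular thresholds of~\cite{lee}.

We first restate their $k$-max design in our notation. For $\mu\in\{0,\dots,k\}$, let
\[
c_i=
\begin{cases}
y_i, & i\le\mu,\\
\eta w_{i-1}(c), & i>\mu,
\end{cases}
\qquad\text{and}\qquad
r_i=1+\frac{\theta-1}{q^{k+1-i}}\quad(i\in[k+1]).
\]
Call $i\in\{0,\dots,k\}$ \emph{admissible} if $r_{i+1}\le\gamma w_i(c)$, and let $i^*$ be the largest admissible index. The thresholds are
\[
\phi=(c_1,\dots,c_{i^*},r_{i^*+1},\dots,r_k).
\]
Case I of~\cite{lee} takes $\mu=0$, and it applies when $P\le c_{i^*}$ for this choice. In that case $i^*$ and $c_{i^*}$ are their $\sigma^*$ and $\tilde p_1$. Cases II and III take $\mu=m$, the index in~\eqref{eq:rule}, which is their $m^*$. Their $j^*$ counts the $z_i$ below $P$. Their explicit formulas for $c_i$ follow from~\eqref{eq:growth} with $\eta$ in place of $\gamma$.

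\begin{cor}
For $\gamma\in[\alpha_*,\theta]$ and $\eta=\Gamma(\gamma)$, these thresholds are well defined, and $\ota_\phi$ is $\eta$-consistent and $\gamma$-robust.
\end{cor}

\begin{proof}
We have $\eta\ge1$ by~\eqref{eq:Gamma}, and $\eta\le\gamma$ by~\eqref{eq:closed} and $z_{\xi+1}\ge\theta$. When $\mu=m$, Proposition~\ref{pro:key} says exactly that $m$ is admissible, so $i^*\ge m$. When $\mu=0$, we have $c_1=\eta=\min\{z_1,\eta\}$. The proposition with prediction $\eta$ and index $1$ then shows that $i^*\ge1$.

For robustness, $c_i\le\gamma w_{i-1}(c)$ holds by~\eqref{eq:y} and $\eta\le\gamma$. If $\phi_i=r_i\le\gamma w_{i-1}(\phi)$, then
\[
r_{i+1}=r_i+(q-1)(r_i-1)\le\gamma w_i(\phi).
\]
Induction from the admissible index $i^*$ up to $r_{k+1}=\theta$ gives~\eqref{eq:robust}.

For consistency, let $V=P$ and take $\ell$ from Lemma~\ref{lem:ota}. In Cases II and III, the first $m$ thresholds are at most $P$, so $\ell\ge m$ and $P\le\eta w_\ell$. In Case I, either $\ell<i^*$ and $P<c_{\ell+1}=\eta w_\ell$, or $\ell\ge i^*$ and $P\le c_{i^*}=\eta w_{i^*-1}\le\eta w_\ell$.
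\end{proof}

For $k$-min search, replace $\theta,\gamma,\eta$ by their reciprocals and reverse the comparisons between prices, as in Section~\ref{sec:min}. Equation~\eqref{eq:Lambda} and $z_{\zeta+1}\le\bar\theta$ give $1\le\eta\le\gamma$. The same proof then applies, with~\eqref{eq:key-min} and~\eqref{eq:robust-min} in place of Proposition~\ref{pro:key} and~\eqref{eq:robust}. The resulting thresholds are those of Cases IV--VI of~\cite{lee}, after two apparent misprints in Case VI are corrected. The exponent $i-1$ in $c_i$ should be $i-m^*-1$, as in Case V, and the first term in the numerator of $m^*$ should carry a factor $\gamma$.

\end{document}
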